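\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[utf8]{inputenc}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\II}{\mathcal{I}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HS}{\operatorname{HS}}
\newcommand{\op}{\operatorname{op}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
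\newcommand{\spn}{\operatorname{span}}

\allowdisplaybreaks[4]

\title{Sharp lower bounds for eigenspaces in equivariant models with Fisher information bounded along a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wahl's van Trees inequalities bound the risk of estimating an eigenspace in any $SO(p)$-equivariant model in terms of the Fisher information of plane rotations. Suppose that this information is at most $a$ on the edges of a graph and is otherwise unrestricted. For two families of graphs we determine the best lower bound that these hypotheses imply. For the Hamming graph on $\{1,\dots,q\}^m$, with $m=2^k$ fixed, and eigenspaces of dimension and codimension proportional to $p$, it has order $p\min\{1,q/a+(q^{1+k/2}/a)^m\}$. The van Trees inequalities give only the term $q/a$, so they can miss the threshold for estimation by an arbitrarily large power of the degree. For graphs whose balls of radius $r$ have size at most $N(r)$, with $\sum_r r^{-2}\log N(r)<\infty$, the van Trees bound is optimal as $a\to\infty$, including its constant and uniformly in $p$.
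\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Motivation}
Let $u_1,\dots,u_p$ be the columns of an unknown matrix $U\in SO(p)$. This paper is about lower bounds for estimating the projection $P_\II(U)=\sum_{i\in\II}u_iu_i^T$. In principal component analysis (PCA), the $u_i$ are the eigenvectors of a covariance matrix and $P_\II(U)$ is a spectral projector.

For the spiked covariance model, nonasymptotic lower bounds were proved by Cai, Ma and Wu \cite{CMW} and Vu and Lei \cite{VL} with Fano's lemma. Wahl \cite{W1} found an argument that uses only two properties of the model, its equivariance and its Fisher information. If $a_{ij}$ is the information for a rotation in the plane of $u_i$ and $u_j$, then \cite[Corollaries 4 and 5]{W1} bound the risk from below by $c\sum_{i\in\II}\sum_{j\notin\II}(a_{ij}+Cp)^{-1}$. In \cite{W2} he replaced this sum by a maximum over doubly substochastic matrices with entries at most $2/a_{ij}$. To our knowledge, this is the strongest bound known in this generality. Both bounds are of Cram\'er-Rao type, in that a pair $(i,j)$ contributes at most $2/a_{ij}$.

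We ask for the best bound that follows from the same two properties. There is room for improvement because rotations do not commute. Uncertainty in the planes $(i,j)$ and $(j,l)$ forces uncertainty in the plane $(i,l)$, however large $a_{il}$ is. In fixed dimension this effect belongs to the theory of subelliptic operators (H\"ormander \cite{H}, Nagel, Stein and Wainger \cite{NSW}), and Lie brackets also appear as correction terms in the Cram\'er-Rao bound of Bonnabel and Barrau \cite{BB}. For fixed $p$ and large information, the effect is of lower order. We show that for large $p$ it can dominate the risk, and we compute its size on Hamming graphs. We also show that on graphs of slow growth it remains of lower order uniformly in $p$.

Our lower bound passes from Fisher information to mutual information, as in Efroimovich \cite{E} and Aras, Lee, Pananjady and Courtade \cite{ALPC}. The main step is a recursion for the mutual information on larger and larger subgroups. It rests on an entropy inequality for a pair of nested subspaces. That inequality is dual to an $L^s$ estimate for a Radon transform between Grassmannians (see Rubin \cite{R2} for such estimates), and we obtain the required dependence on the dimension by the interpolation method of Oberlin and Stein \cite{OS}. The matching models are random versions of the product expansions of Wilcox \cite{Wi} and Sussmann \cite{Su}.

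\subsection{Main minimax lower bound}
Let $L^{(ij)}=e_ie_j^T-e_je_i^T$, $i<j$, be the usual basis of the Lie algebra $\mathfrak{so}(p)$. We consider statistical models $(\PP_U)_{U\in SO(p)}$, on arbitrary sample spaces, under the two assumptions of \cite[Section 3.2]{W1}.

\begin{assumption}\label{ass1}
The group $SO(p)$ acts measurably on the sample space, and $X\sim\PP_U$ implies $WX\sim\PP_{WU}$ for all $U,W\in SO(p)$.
\end{assumption}

\begin{assumption}\label{ass2}
For some quadratic form $\FF$ on $\mathfrak{so}(p)$ and every $\xi\in\mathfrak{so}(p)$, the ratio $\chi^2(\PP_{\exp(t\xi)},\PP_{I_p})/t^2$ tends to $\FF(\xi)$ as $t\to0$.
\end{assumption}

Given a graph $\Gamma$ on $\{1,\dots,p\}$ and a number $a>0$, let $\MM(\Gamma,a)$ be the class of all such models with $\FF(L^{(ij)})\le a$ for every edge $ij$ of $\Gamma$. The largest minimax lower bound that is valid throughout this class is
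\begin{equation}\label{eq_R}
R(\Gamma,a,\II)=\inf_{(\PP_U)\in\MM(\Gamma,a)}\ \inf_{\hat P}\ \sup_{U\in SO(p)}\EE_U\|\hat P-P_\II(U)\|_{\HS}^2,
\end{equation}
where $\hat P$ ranges over all $\RR^{p\times p}$-valued estimators. Write $\partial\II$ for the set of edges between $\II$ and its complement, and $D$ for the maximal degree. The inequality of \cite{W2} gives
\begin{equation}\label{eq_vT}
R(\Gamma,a,\II)\ge\frac{2|\partial\II|}{a+4D}.
\end{equation}

The Hamming graph $H(m,q)$ has the $p=q^m$ vertices $\{1,\dots,q\}^m$, two of which are adjacent if they differ in exactly one coordinate. Its degree is $m(q-1)$. If $m$ is fixed and both $\II$ and its complement have size proportional to $p$, then the right-hand side of \eqref{eq_vT} has order $p\min\{1,q/a\}$. Our main result identifies the missing term.

\begin{thm}\label{thm_main}
Let $k\ge1$, $m=2^k$ and $\delta\in(0,1/2]$. There are constants $c,C>0$, depending only on $k$ and $\delta$, such that for all $q\ge3$, all $a>0$ and all $\II$ with $\delta p\le|\II|\le(1-\delta)p$,
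\[
c\le\frac{R(H(m,q),a,\II)}{p\,\min\Big\{1,\ \dfrac qa+\Big(\dfrac{q^{1+k/2}}{a}\Big)^{m}\Big\}}\le C.
\]
\end{thm}

The second result describes graphs for which \eqref{eq_vT} cannot be improved.

\begin{thm}\label{thm_growth}
Let $N:\{1,2,\dots\}\to[2,\infty)$ be non-decreasing with
\begin{equation}\label{eq_growth}
\sum_{r\ge1}\frac{\log N(r)}{r^2}<\infty,
\end{equation}
and let $\epsilon\in(0,1)$. There is a number $a_0$, depending only on $N$ and $\epsilon$, such that the following holds for every $p$. If every ball of radius $r$ in $\Gamma$ has at most $N(r)$ vertices, for all $r\geq1$, then for all $a\ge a_0$ and all $\II$,
\[
(1-\epsilon)\frac{2|\partial\II|}{a}\le R(\Gamma,a,\II)\le(1+\epsilon)\frac{2|\partial\II|}{a}.
\]
\end{thm}

Condition \eqref{eq_growth} has the form of Bruno's condition \cite{Br} from the theory of small divisors. It covers all finite subgraphs of a lattice of fixed dimension.

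\subsection{Examples and discussion}\label{sec_discussion}
For $k=1$, the indices form a square array and the information is bounded within each row and each column. The bound \eqref{eq_vT} is $o(p)$ once $a\gg p^{1/2}$. By Theorem~\ref{thm_main}, a model with risk $o(p)$ exists if and only if $a\gg p^{3/4}$. For general $k$ the two thresholds are $q$ and $q^{1+k/2}$. Below the second one, the data are asymptotically useless.

\begin{corollary}\label{cor_trivial}
Fix $k\ge1$ and $m=2^k$. If $q\to\infty$ and $a=o(q^{1+k/2})$, then, uniformly in $\II$,
\[
R(H(m,q),a,\II)=\frac{|\II|(p-|\II|)}{p}-o(p).
\]
\end{corollary}

The first term on the right is the risk of the constant estimator $(|\II|/p)I_p$. The proof is in Appendix~\ref{sec_appendix}.

\begin{remark}\label{rem_nonedges}
The constraints on the edges put no upper bound on the information of other pairs. For every $B$, a model in $\MM(\Gamma,a/2)$ can be supplemented by an independent observation so that it lies in $\MM(\Gamma,a)$ and has $\FF(L^{(ij)})\ge B$ on all non-edges (see Appendix~\ref{sec_appendix}). Thus non-edges contribute nothing to a bound of Cram\'er-Rao type that holds on the whole class.
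\end{remark}

Put $a_{ij}=a$ on the edges and $a_{ij}=\infty$ elsewhere. Given $\beta>0$, choose $k$ and $\kappa$ with $1/\beta<\kappa<1+k/2$, and let $a=q^\kappa$. Then
\[
\max_i\sum_{j\ne i}a_{ij}^{-\beta}\to0,
\]
and yet Corollary~\ref{cor_trivial} applies. For $\beta=1$ this sum is the total Cram\'er-Rao variance of one eigenvector. So no condition of this form, for any exponent, guarantees that some model obeying the information bounds allows nontrivial estimation.

The obstruction comes from estimating many eigenvectors at once, and some restriction on $|\II|$ is needed in Theorem~\ref{thm_main}.

\begin{example}
Let $a\ge q$, $\sigma_1=1/a$ and $\sigma_j=a^{-\dist(1,j)}$ for $j\neq1$, with the graph distance of $H(m,q)$. Observe $X\sim\mathcal N(u_1,U\diag(\sigma_j)U^T)$. For $i<j$,
\[
\FF(L^{(ij)})=\frac{(\sigma_i-\sigma_j)^2}{\sigma_i\sigma_j}+\frac{\mathbf 1(i=1)}{\sigma_j},
\]
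which is at most $a$ on the edges. The projection onto the span of $X$ estimates $u_1u_1^T$ with risk at most $2\sum_j\sigma_j\le C_mq/a$. Hence \eqref{eq_vT} has the right order for $\II=\{1\}$.
\end{example}

Let us point out the limits of our results. They concern what can be deduced from Assumptions~\ref{ass1} and~\ref{ass2}. The optimal models are built for this purpose, and we claim no new rate for Gaussian PCA. We do not determine \eqref{eq_R} for general graphs or general weights $a_{ij}$. Since the constants in Theorem~\ref{thm_main} depend on $k$, we also leave open whether Theorem~\ref{thm_growth} fails for graphs of bounded degree and exponential growth.

\subsection{Main information bound}
The lower bound in Theorem~\ref{thm_main} comes from an inequality that does not involve Fisher information. Let $U$ be Haar distributed on $SO(p)$, and let $X$ be an observation. For $S\subseteq\{1,\dots,p\}$ write $U_S=(u_i)_{i\in S}$ and consider the conditional mutual information
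\[
J(S)=I(U;X\mid U_{S^c}).
\]
It measures what $X$ says about the eigenvectors in $S$ when all others are known.

\begin{thm}\label{thm_info}
Suppose that the conditional law of $X$ given $U$ has a uniformly bounded density with respect to a fixed probability measure, and that some estimator $\hat U=\hat U(X)$ satisfies
\begin{equation}\label{eq_local}
\|\hat U-U\|_{\op}\le1/4\quad\text{almost surely.}
\end{equation}
Let $S$ be an $N\times N$ array of distinct indices, $N\ge2$, with rows $S_{i\cdot}$ and columns $S_{\cdot j}$. Then, for an absolute constant $C$,
\[
J(S)\le N\sum_{i=1}^NJ(S_{i\cdot})+N\sum_{j=1}^NJ(S_{\cdot j})-\frac{N^4}{4}\log N+CN^4.
\]
\end{thm}

Heuristically, $J(S)\approx(|S|^2/4)\log(1/\theta)$ when each eigenvector in $S$ is known up to a squared error $\theta$. In these terms, an error $\theta$ within rows and columns forces an error $N\theta^2$ in the array. Starting from $\theta=q/a$ and iterating $k$ times gives the second term of Theorem~\ref{thm_main}. Hypothesis \eqref{eq_local} does not appear in that theorem, because we can enforce it by adding an independent observation from the model that proves the upper bound.

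\subsection*{Outline}
Section~\ref{sec_prelim} collects facts on volumes, entropy and equivariant models. Section~\ref{sec_info} proves Theorem~\ref{thm_info}. Section~\ref{sec_design} constructs the optimal models and proves Theorem~\ref{thm_growth}. Section~\ref{sec_lower} completes the proof of Theorem~\ref{thm_main}.

\section{Preliminaries}\label{sec_prelim}
The letters $c,C$ denote positive constants that may change from line to line. In Sections~\ref{sec_prelim} and~\ref{sec_info} they are absolute.

\subsection{The special orthogonal group and its quotients}
We equip $\mathfrak{so}(n)$ with the norm $|\xi|^2=\sum_{i<j}\xi_{ij}^2$, for which $|[\eta,\xi]|\le2\|\eta\|_{\op}|\xi|$. This defines a bi-invariant metric on $SO(n)$ with Ricci curvature $(n-2)/2$. The Grassmannian $\Gr(s,n)$ of $s$-dimensional subspaces of $\RR^n$ carries the quotient metric, which has nonnegative curvature. Almost every subspace is the graph of a linear map $W$ from a fixed $s$-dimensional subspace to its orthogonal complement, and in these coordinates the volume is
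\begin{equation}\label{eq_graph}
\det(I_s+W^TW)^{-n/2}\,dW.
\end{equation}
If $\omega_i$ is the area of the unit sphere in $\RR^i$, then $\vol SO(n)=\prod_{i=2}^n\omega_i$ and $\vol\Gr(s,s+t)=\prod_{i=1}^s\omega_{t+i}/\omega_i$. Stirling's formula gives, uniformly in $n,s,t\ge1$,
\begin{equation}\label{eq_vol}
\begin{aligned}
\log\vol SO(n)&=-\frac{n(n-1)}4\log n+O(n^2),\\
\log\vol\Gr(s,s+t)&=-\frac{st}2\log(s+t)+O(st).
\end{aligned}
\end{equation}

\subsection{Entropy and Fisher information}
We write $h(Y)$ for the differential entropy of $Y$ with respect to Lebesgue measure or Riemannian volume. On a compact manifold $M$, we write $\Ent(Y)=\log\vol M-h(Y)$ for the Kullback-Leibler divergence from the uniform law. Conditional versions are averaged over the condition. We use three known inequalities.

First, let $M$ be compact and connected, of dimension $D$ and with nonnegative Ricci curvature. Then, for every $y\in M$,
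\begin{equation}\label{eq_maxent}
h(Y)\le\frac D2\log\frac{C\,\EE\dist(Y,y)^2}{D}.
\end{equation}
Indeed, the exponential map at $y$ has Jacobian at most one up to the cut locus, by Bishop's comparison theorem. So \eqref{eq_maxent} follows from the maximum entropy property of Gaussian laws.

Second, let $U\in SO(n)$, $n\ge3$, have a smooth density $\rho$. Let $b$ be the average over $i<j$ of $\int(\partial_{ij}\rho)^2/\rho$, where $\partial_{ij}$ is the derivative along $t\mapsto U\exp(tL^{(ij)})$. The entropy-energy inequality \cite[Section 6.8]{BGL} states that
\begin{equation}\label{eq_lsi}
\Ent(U)\le\frac{n(n-1)}4\log\Big(1+\frac{2b}{n-2}\Big).
\end{equation}

Third, the columns of a random element of $SO(n)$, $n\geq 2$, satisfy
\begin{equation}\label{eq_cll}
\sum_{i=1}^n\Ent(u_i)\le2\Ent(U).
\end{equation}
This is the version for $SO(n)$, due to Barthe, Cordero-Erausquin, Ledoux and Maurey \cite{BCLM}, of an inequality of Carlen, Lieb and Loss \cite{CLL}. To see it, note that the Fisher information of $u_i$ is at most $\sum_{j\ne i}\int(\partial_{ij}\rho)^2/\rho$, sum over $i$, and integrate along the heat flow.

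For our constructions, the dual description of Fisher information is convenient. For a random element $V$ of $SO(p)$, let $\FF_V(\xi)\in[0,\infty]$ be the smallest constant such that
\[
\Big(\frac d{dt}\Big|_{t=0}\EE f(\exp(t\xi)V)\Big)^2\le\FF_V(\xi)\,\EE f(V)^2
\]
for all smooth $f$. If $V$ has a smooth density, this is the usual Fisher information of the family $\exp(t\xi)V$. By conditioning and Jensen's inequality,
\begin{equation}\label{eq_smooth}
\FF_{VV'}(\xi)\le\FF_V(\xi)\quad\text{if $V'$ is independent of $V$.}
\end{equation}
Similarly, a random vector $\eta$ in a Euclidean space has \emph{information at most $\beta$} if $(\EE\partial_\zeta f(\eta))^2\le\beta|\zeta|^2\EE f(\eta)^2$ for all directions $\zeta$ and all smooth compactly supported $f$. If independent vectors have this property, then so does their concatenation, because their scores are orthogonal.

\subsection{Statistical models under group action}\label{sec_models}
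Put $P_\II=P_\II(I_p)$. We recall a standard reduction (cf.\ \cite[Section 2.3]{W1} and \cite[Section 3.1]{W2}). Project an estimator $\hat P$ onto the convex set $\{0\preceq M\preceq I_p,\ \tr M=|\II|\}$, and then form $M(x)=\int W^T\hat P(Wx)W\,dW$, with $dW$ the Haar measure. The estimator $M$ is equivariant. Its risk is constant and is at most the Bayes risk of $\hat P$ under the Haar prior. Hence the minimax risk equals the minimal Bayes risk. Moreover, $\EE_UM=UBU^T$ with $B=\EE_{I_p}M$.

For completeness we give the short proof of Wahl's bound \eqref{eq_vT}.

\begin{proof}[Proof of \eqref{eq_vT}]
For an edge $ij$, the $(i,j)$ entry of $\EE_{\exp(tL^{(ij)})}M$ has derivative $B_{jj}-B_{ii}$ at $t=0$. Assumption~\ref{ass2} and the Cauchy-Schwarz inequality give $(B_{ii}-B_{jj})^2\le a\,\EE_{I_p}M_{ij}^2$. With $x_i=|B_{ii}-\mathbf 1(i\in\II)|$, the risk is therefore at least
\[
\sum_{ij\in\partial\II}\Big(\frac{x_i^2}D+\frac{x_j^2}D+\frac2a(1-x_i-x_j)^2\Big)\ge\frac{|\partial\II|}{2D+a/2}.\qedhere
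\]
\end{proof}

The basic examples of equivariant models are $X=UV$, with $V$ a random element of $SO(p)$. If $V$ has a smooth positive density, then Assumption~\ref{ass2} holds with $\FF=\FF_V$. Up to a constant, these are the only models we need.

\begin{lemma}\label{lem_reduction}
Suppose that an estimator has maximal risk $r$ in a model from $\MM(\Gamma,a)$, and let $\epsilon>0$. Then there is a random $V\in SO(p)$ with a smooth positive density such that $\FF_V(L^{(ij)})\le a$ on all edges and $\EE\|VP_\II V^T-P_\II\|_{\HS}^2\le4r+\epsilon$.
\end{lemma}

\begin{proof}
Replace the estimator by a nearest projection of rank $|\II|$. This multiplies the risk by at most four. Write the new estimator as $P_\II(\tilde U(X))$ with $\tilde U$ measurable. Let $W$ be Haar distributed and independent of $X$, and set $\hat U=W^T\tilde U(WX)$. Under $\PP_U$, the law of $V_0=U^T\hat U=(WU)^T\tilde U(WX)$ does not depend on $U$, and $\EE\|V_0P_\II V_0^T-P_\II\|_{\HS}^2\le4r$. Since $\hat U=UV_0$ is a randomization of $X$, the data processing inequality for $\chi^2$ gives $\FF_{V_0}\le\FF$. Finally, multiply $V_0$ on the right by an independent matrix with a smooth positive density concentrated near $I_p$, and use \eqref{eq_smooth}.
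\end{proof}

\section{Information inequalities for overlapping subgroups}\label{sec_info}
\subsection{An entropy inequality for flags}
In this subsection, $d,e\ge1$ are integers and $n=d+e+1$. A flag is a pair $E\subset F$ of subspaces of $\RR^n$ of dimensions $d$ and $d+1$. Given $F$, the subspace $E$ ranges over a projective space of dimension $d$. Given $E$, the subspace $F$ ranges over one of dimension $e$.

\begin{proposition}\label{prop_flag}
If a random flag $(E,F)$ has a bounded density with respect to the invariant law, then
\[
\Ent(F)\le e\Ent(E\mid F)+(d+1)\Ent(F\mid E)+Cde.
\]
\end{proposition}

The size of the last term matters: an error of order $de\log n$ would cancel the gain in Theorem~\ref{thm_info}. For the proof we use coordinates $x\in\RR^d$, $y\in\RR^e$ and $Z\in\RR^{e\times d}$, in which $E$ and $F$ are the column spaces of
\begin{equation}\label{eq_coord}
\begin{pmatrix}I_d\\x^T\\Z\end{pmatrix}\quad\text{and}\quad
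\begin{pmatrix}I_d&0\\0&1\\Z'&y\end{pmatrix},\qquad Z'=Z-yx^T.
\end{equation}
We begin with the square case.

\begin{lemma}\label{lem_radon}
Let $e=d$ and $s=n/(d+1)$. For all nonnegative $f,g\in L^s(\RR^d\times\RR^{d\times d})$,
\[
\int f(x,Z)\,g(y,Z-yx^T)\,dx\,dy\,dZ\le C^dd^{-d/4}\|f\|_s\|g\|_s.
\]
\end{lemma}

\begin{proof}
In this proof $\Gamma$ is the gamma function. Put
\[
G(z)=\prod_{j=1}^d\pi^{-(z+j)/2}\,\Gamma\Big(\frac{z+j}2\Big),\qquad T_z(Z)=\frac{|\det Z|^z}{G(z)}.
\]
It is classical that $T_z$ extends to an entire family of tempered distributions on $\RR^{d\times d}$, and that
\begin{equation}\label{eq_FE}
\widehat{T_z}=T_{-d-z}
\end{equation}
for the Fourier transform with kernel $\exp(-2\pi i\tr(\Xi^TZ))$ (see \cite{St2,G,R1}). In particular, $T_{-d}=\delta_0/G(0)$.

Let $\varphi$ be a centered Gaussian density on $\RR^{d\times d}$. For simple functions $f,g$ of bounded support and $0\le\operatorname{Re}u\le n/2$, define $\Phi(u)=G(u)(1+u/d)^{-dn/4}$ and
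\[
B_u(f,g)=\Phi(u)\int f(x,Z)g(y,Z')\,(T_{u-n/2}*\varphi)(Z-yx^T-Z')\,dx\,dy\,dZ\,dZ'.
\]
This function of $u$ is holomorphic and grows at most exponentially on the strip. Indeed, for $|\operatorname{Im}z|\ge1$, Cayley's identity
\[
\det(\partial)^2|\det Z|^{z+2}=\prod_{j=1}^d(z+j)(z+j+1)\,|\det Z|^z
\]
reduces the growth bound to the case $\operatorname{Re}z\ge0$, where it follows from Stirling's formula.

Let $u=it$. By \eqref{eq_FE}, the convolution kernel has a Fourier transform of modulus at most $|\det\Xi|^{1/2}/|G(1/2-it)|$. The shift by $yx^T$ contributes the factor $\exp(-2\pi i\,y^T\Xi x)$. As a kernel on $L^2(\RR^d)$, this factor has norm $|\det\Xi|^{-1/2}$. By Plancherel's theorem, $|B_{it}(f,g)|\le M_0\|f\|_2\|g\|_2$ with
\[
M_0=\sup_t\frac{|G(it)|}{|G(1/2-it)|}=\frac{G(0)}{G(1/2)}\le C^dd^{-d/4}.
\]
For the equality we used that $|\Gamma(v+it)|/\Gamma(v)$ increases in $v>0$, by the product formula. For the inequality we used $\Gamma(j/2)\le Cj^{-1/4}\Gamma(j/2+1/4)$.

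Let $u=n/2+it$. Now the kernel itself is bounded by $1/|G(it)|$. Since $\operatorname{Re}(\Gamma'/\Gamma)(w)\le\log|w|+C$ for $\operatorname{Re}w\ge1/2$, we have
\[
|G(n/2+it)/G(it)|\le(C(d+|t|))^{dn/4}.
\]
Also $|1+u/d|\ge(d+|t|)/(2d)$. Hence $|B_u(f,g)|\le M_1\|f\|_1\|g\|_1$ with $M_1=(Cd)^{dn/4}$.

Stein's interpolation theorem \cite{St1} at $u=1/2$ gives
\[
|B_{1/2}(f,g)|\le M_0^{1-1/n}M_1^{1/n}\|f\|_s\|g\|_s,
\]
because $(1-1/n)/2+1/n=1/s$. The form $B_{1/2}(f,g)$ is $\Phi(1/2)/G(0)$ times the integral in the lemma, with $g$ replaced by $g*\varphi$. Moreover, $\Phi(1/2)/G(0)\ge C^{-d}/M_0$. The resulting constant is at most
\[
C^dM_0^{2-1/n}M_1^{1/n}\le C^dd^{-d/4}.
\]
Let $\varphi$ tend to $\delta_0$, and conclude by Fatou's lemma and monotone convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_flag}]
Let $\gamma(d,e)$ be the largest number such that
\begin{equation}\label{eq_gamma}
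(d+1)h(x,Z)+(e+1)h(y,Z')\ge n\,h(x,y,Z)+\gamma(d,e)
\end{equation}
for every random $(x,y,Z)$ with finite entropy and a finite logarithmic moment. For such laws all entropies below are finite, and almost all conditional laws are of the same kind. By the chain rule, \eqref{eq_gamma} is equivalent to
\begin{equation}\label{eq_gamma2}
h(y,Z')\ge e\,h(x\mid y,Z')+(d+1)h(y\mid x,Z)+\gamma(d,e).
\end{equation}

\emph{Step 1: squares.} Let $e=d$, and let $\rho$ be the joint density. Apply Lemma~\ref{lem_radon} with $f^s$ and $g^s$ equal to the densities of $(x,Z)$ and $(y,Z')$. By Jensen's inequality, the logarithm of the integral is at least
\[
\EE\log\frac{f(x,Z)g(y,Z')}{\rho(x,y,Z)}=h(x,y,Z)-\frac{h(x,Z)+h(y,Z')}s.
\]
Thus $\gamma(d,d)\ge(d^2/2)\log d-C_0d^2$ for an absolute constant $C_0$.

\emph{Step 2: rectangles.} The substitution $(x,y,Z)\mapsto(y,x,-Z'^T)$ in \eqref{eq_gamma} shows that $\gamma$ is symmetric. We claim that
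\begin{equation}\label{eq_super}
\gamma(d,e_1+e_2)\ge\gamma(d,e_1)+\gamma(d,e_2).
\end{equation}
Split $y,Z,Z'$ into blocks of $e_1$ and $e_2$ rows. Apply \eqref{eq_gamma2} to the first block, and to the second block conditionally on $(y_1,Z_1')$:
\begin{align*}
h(y_1,Z_1')&\ge e_1h(x\mid y_1,Z_1')+(d+1)h(y_1\mid x,Z_1)+\gamma(d,e_1),\\
h(y_2,Z_2'\mid y_1,Z_1')&\ge e_2h(x\mid y,Z')+(d+1)h(y_2\mid x,Z,y_1)+\gamma(d,e_2).
\end{align*}
Adding these and using that conditioning reduces entropy proves \eqref{eq_super}. We deduce by induction on $d+e$ that
\begin{equation}\label{eq_gammabound}
\gamma(d,e)\ge\frac{de}2\log\min(d,e)-(C_0+1)de.
\end{equation}
Indeed, let $d=le+r$ with $l\ge1$ and $0\le r<e$. If $r=0$, use $\gamma(d,e)\geq l\gamma(e,e)$. Otherwise use $\gamma(d,e)\ge l\gamma(e,e)+\gamma(r,e)$ and $(re/2)\log(e/r)\le e^2$.

\emph{Step 3: invariant measures.} Let $D_E$ and $D_F$ be the Gram determinants of the matrices in \eqref{eq_coord}. By \eqref{eq_graph}, the volumes of the two Grassmannians have densities $D_E^{-n/2}$ and $D_F^{-n/2}$. In $\RR^n/E$, the last $e+1$ basis vectors span a parallelepiped of volume $D_E^{-1/2}$, and the vector with coordinates $(1,y)$ has length $(D_F/D_E)^{1/2}$. The volume of the projective space of all $F\supset E$ is therefore $D_E^{-1/2}(D_E/D_F)^{(e+1)/2}dy$. So the volume of the flag manifold has density $D_E^{-(d+1)/2}D_F^{-(e+1)/2}$.

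When Lebesgue measure is replaced by these volumes, the terms $\EE\log D_E$ and $\EE\log D_F$ cancel in \eqref{eq_gamma}. They are finite because the flag has a bounded density. Hence
\[
h(F)\ge e\,h(E\mid F)+(d+1)h(F\mid E)+\gamma(d,e).
\]
This is the asserted inequality with the additive constant
\[
\log\vol\Gr(d+1,n)-e\log\vol\Gr(1,d+1)-(d+1)\log\vol\Gr(1,e+1)-\gamma(d,e).
\]
By \eqref{eq_vol} and \eqref{eq_gammabound}, the constant is at most
\[
\frac{de}2\log\frac{(d+1)(e+1)}{n\min(d,e)}+\frac e2\log\frac{e+1}n+Cde\le Cde.\qedhere
\]
\end{proof}

\subsection{A resampling inequality}
We return to the setting of Theorem~\ref{thm_info}. All mutual informations are finite there, and all posterior densities are bounded. The next result adds up the uncertainty of one subspace in several disjoint groups of directions.

\begin{proposition}\label{prop_sweep}
Assume the hypotheses of Theorem~\ref{thm_info}. Let $K,T_1,\dots,T_N$ be disjoint index sets with $|K|=N$ and $|T_i|=e$, where $1\le e\le N$. Let $S$ be their union, and let $F=\spn U_K$. Then
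\[
I(F;X\mid U_{S^c})\le\sum_{i=1}^NI(F;X\mid U_{(K\cup T_i)^c})-\frac{N^2e}2\log(e+1)+CN^2e.
\]
\end{proposition}

\begin{proof}
Put $U^0=U$. For $i=1,\dots,N$, obtain $U^i$ from $U^{i-1}$ by resampling the columns in $K\cup T_i$ from their conditional law given $X$ and the other columns. Each $(X,U^i)$ has the law of $(X,U)$. Put
\[
F^i=\spn U^i_K,\qquad H_i=\spn U^0_{T_i},\qquad\mathcal G_i=\sigma(X,U^0,\dots,U^i).
\]

The columns in $T_i$ are untouched before step $i$. So $F^i$ lies in the orthogonal sum $F^{i-1}\oplus H_i$, and almost surely it is the graph of a linear map $Z_i:F^{i-1}\to H_i$. By induction, $F^i$ is the graph over $F^0$ of $W_1+\dots+W_i$, where
\[
W_i=Z_i\iota_i:F^0\to H_i,\qquad\iota_iv=v+W_1v+\dots+W_{i-1}v.
\]
The map $\iota_i:F^0\to F^{i-1}$ is $\mathcal G_{i-1}$-measurable and does not shorten vectors. Also, the density in \eqref{eq_graph} is at most one. Therefore
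\begin{align*}
h(W_i\mid\mathcal G_{i-1})&\ge h(Z_i\mid\mathcal G_{i-1})\ge h(F^i\mid\mathcal G_{i-1})\\
&=\log\vol\Gr(N,N+e)-I(F;X\mid U_{(K\cup T_i)^c}).
\end{align*}
For $W=W_1+\dots+W_N$, whose blocks are the $W_i$, the chain rule gives $h(W\mid\mathcal G_0)\ge\sum_ih(W_i\mid\mathcal G_{i-1})$.

By \eqref{eq_local}, $\|U^N-U^0\|_{\op}\le1/2$. The principal angles between $F^0$ and $F^N$ thus have sines at most $1/2$, so $\|W\|_{\op}\le1$. With $n=|S|=N(e+1)$, formula \eqref{eq_graph} yields
\[
h(F^N\mid\mathcal G_0)\ge h(W\mid\mathcal G_0)-\frac{nN}2\log2.
\]
On the other hand, $U^N_{S^c}=U^0_{S^c}$, so that
\[
h(F^N\mid\mathcal G_0)\le h(F^N\mid X,U^N_{S^c})=\log\vol\Gr(N,n)-I(F;X\mid U_{S^c}).
\]
It remains to combine these inequalities and to note that, by \eqref{eq_vol},
\[
\log\vol\Gr(N,n)-N\log\vol\Gr(N,N+e)=-\frac{N^2e}2\log\frac{N(e+1)}{N+e}+O(N^2e),
\]
where $N+e\le2N$.
\end{proof}

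\subsection{Application: square arrays}
\begin{proof}[Proof of Theorem~\ref{thm_info}]
Label the elements of $S$ by pairs $(i,j)$, and let $S_j$ be the union of the columns $j,\dots,N$. By the chain rule,
\[
J(S)=\sum_{j=1}^NI(U_{S_{\cdot j}};X\mid U_{S_j^c}).
\]
The last term is $J(S_{\cdot N})$. Fix $j<N$, and put $e=N-j$, $K=S_{\cdot j}$, $F=\spn U_K$ and $T_i=\{(i,l):l>j\}$. Given $F$ and $U_{S_j^c}$, the frames $U_K$ and $U_{S_j\setminus K}$ are linked only through their orientations, so they share at most $\log2$ of information. Adding $U_{S_j\setminus K}$ to the observation shows that
\begin{equation}\label{eq_column}
I(U_K;X\mid U_{S_j^c})\le I(F;X\mid U_{S_j^c})+J(K)+\log2.
\end{equation}

Next fix $i$, and let $E$ be the span of the vectors in $U_K$ other than $u_{(i,j)}$. Given $Y=U_{(K\cup T_i)^c}$, the pair $(E,F)$ is a uniform flag in a space of dimension $N+e$. Proposition~\ref{prop_flag}, applied with $d=N-1$ to its law given $(X,Y)$, gives
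\[
I(F;X\mid Y)\le e\,I(E;X\mid F,Y)+N\,I(F;X\mid E,Y)+CNe.
\]
Under the prior, $E$ remains uniform if we condition on $U_{K^c}$ instead of $(F,Y)$. Likewise, $F$ remains uniform if we condition on all columns outside $T_i\cup\{(i,j)\}$ instead of $(E,Y)$. In each case the subspace is then a function of $u_{(i,j)}$. Convexity of the Kullback-Leibler divergence and data processing give
\begin{align*}
I(E;X\mid F,Y)&\le A_{ij}:=I(u_{(i,j)};X\mid U_{K^c}),\\
I(F;X\mid E,Y)&\le B_{ij}:=I(u_{(i,j)};X\mid U_{(T_i\cup\{(i,j)\})^c}).
\end{align*}
By \eqref{eq_cll}, $\sum_iA_{ij}\le2J(S_{\cdot j})$. By the chain rule along row $i$, $\sum_{j<N}B_{ij}\le J(S_{i\cdot})$.

Insert these bounds and Proposition~\ref{prop_sweep} into \eqref{eq_column}, and sum over $j$. Since $\sum_{e<N}e\log(e+1)=(N^2/2)\log N+O(N^2)$, we get
\[
J(S)\le N\sum_iJ(S_{i\cdot})+\sum_j(2(N-j)+1)J(S_{\cdot j})-\frac{N^4}4\log N+CN^4.
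\]
The theorem is the average of this inequality and the one obtained by reversing the order of the columns.
\end{proof}

\section{Designing optimal models}\label{sec_design}
\subsection{Random products of exponentials}
Let $\mathfrak g_r$ be the space of all $\xi\in\mathfrak{so}(p)$ with $\xi_{ij}=0$ whenever the distance between $i$ and $j$ in $\Gamma$ exceeds $r$. Then $[\mathfrak g_r,\mathfrak g_s]\subseteq\mathfrak g_{r+s}$. We use noise of the form
\begin{equation}\label{eq_product}
V=\exp(\eta_1)\cdots\exp(\eta_{\ell-1})V',\qquad\eta_r\in\mathfrak g_r.
\end{equation}
A rotation along an edge amounts to a shift of $\eta_1$, up to commutators. These amount to a shift of $\eta_2$, up to higher commutators, and so on.

\begin{proposition}\label{prop_product}
Let $\eta_1,\dots,\eta_{\ell-1},V'$ be independent. Suppose that $\eta_r$ has information at most $\beta_r$ in $\mathfrak g_r$, that $\|\eta_r\|_{\op}\le t_r$, and that $\FF_{V'}(\xi)\le\beta|\xi|^2$ for all $\xi$. Define power series with nonnegative coefficients by
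\begin{equation}\label{eq_majorant}
Q_1(z)=z,\qquad Q_{r+1}(z)=\exp(2t_rz^r)Q_r(z)-c_rz^r,
\end{equation}
where $c_r$ is the coefficient of $z^r$ in $Q_r$. Then, for every edge $ij$, the matrix \eqref{eq_product} satisfies
\[
\FF_V(L^{(ij)})^{1/2}\le\sum_{r<\ell}\beta_r^{1/2}c_r+\beta^{1/2}Q_\ell(1).
\]
\end{proposition}

\begin{proof}
Note that $Q_r$ has no terms of degree less than $r$. The formula for the derivative of the exponential map shows that, for all $\xi,\eta,\zeta$,
\begin{equation}\label{eq_move}
\xi\exp(\eta)=\frac d{dt}\Big|_{t=0}\exp(\eta+t\zeta)+\exp(\eta)\xi',
\end{equation}
where
\[
\xi'=\sum_{s\ge0}\frac{(-\ad_\eta)^s(\xi-\zeta)}{s!}+\sum_{s\ge1}\Big(\frac1{s!}-\frac1{(s+1)!}\Big)(-\ad_\eta)^s\zeta.
\]
We define $\xi_r=\sum_{l\ge r}\xi_{r,l}$, with $\xi_{r,l}\in\mathfrak g_l$, by recursion. Start from $\xi_1=\xi_{1,1}=L^{(ij)}$. Let $\xi_{r+1}$ be the element $\xi'$ that corresponds to $\xi=\xi_r$, $\eta=\eta_r$ and $\zeta=\xi_{r,r}$, and assign the level $l+sr$ to the term with $\ad_{\eta_r}^s\xi_{r,l}$. By induction, $|\xi_{r,l}|$ is at most the coefficient of $z^l$ in $Q_r$. In particular, $|\xi_{r,r}|\le c_r$ and $|\xi_\ell|\le Q_\ell(1)$. Moreover, $\xi_{r,l}$ depends only on $\eta_1,\dots,\eta_{r-1}$.

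By repeated use of \eqref{eq_move}, the derivative of $f(\exp(t\xi_1)V)$ at zero is a sum of $\ell$ terms. For $r<\ell$, the $r$-th term is the derivative of $f(V)$ with respect to $\eta_r$ in the direction $\xi_{r,r}$. The last term is the derivative along $t\mapsto\exp(t\xi_\ell)V'$. In each term the direction does not depend on the variable being differentiated. Conditioning on the other variables, we bound the expectations by $\beta_r^{1/2}c_r(\EE f(V)^2)^{1/2}$ and $\beta^{1/2}Q_\ell(1)(\EE f(V)^2)^{1/2}$, respectively.
\end{proof}

\subsection{Application: Hamming graphs}
\begin{lemma}\label{lem_cutoff}
For every $n$ there is a random $W\in\RR^{n\times n}$ with $\|W\|_{\op}\le1$ and information at most $Cn$, whose law is invariant under left multiplication by $O(n)$. Its antisymmetric part satisfies the same two bounds in $\mathfrak{so}(n)$. The constant $C$ is absolute.
\end{lemma}

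\begin{proof}
A matrix with independent $\mathcal N(0,1/(64n))$ entries has expected operator norm at most $1/4$. Multiply its density by $\chi(\|W\|_{\op})^2$, where $\chi(t)=\min\{1,(2-2t)_+\}$. The total mass is at least $1/2$, by Markov's inequality. Let $\rho$ be the normalized density. Since $\chi(\|\cdot\|_{\op})$ is $2$-Lipschitz for the Hilbert-Schmidt norm, $\int(\partial_\zeta\sqrt\rho)^2\le Cn\|\zeta\|_{\HS}^2$. Integration by parts gives the information bound. For the last claim, use test functions of $(W-W^T)/2$ and antisymmetric directions.
\end{proof}

From now on, for $m=2^k$, we abbreviate
\[
\theta=\Big(\frac{q^{1+k/2}}a\Big)^m.
\]

\begin{proposition}\label{prop_hamming}
There is a constant $C_1\geq1$, depending only on $k$, with the following property. If $a\ge C_1q^{1+k/2}$, then there is a random $V\in SO(p)$ with a smooth density such that $\FF_V(L^{(ij)})\le a$ on all edges of $H(m,q)$ and
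\[
\|V-I_p\|_{\op}^2\le\min\Big\{\frac1{16},\ C_1\Big(\frac qa+\theta\Big)\Big\}\quad\text{almost surely.}
\]
\end{proposition}

\begin{proof}
Constants in this proof depend on $k$. Let $a\ge4q^{1+k/2}$, and define
\[
t_l=\Big(\frac{q^{1+(\log_2l)/2}}a\Big)^{l/2},\qquad v_l=\sqrt a\,q^{-l/2}t_l,\qquad\bar v_l=v_{\min(l,m)}.
\]
Both $\log t_l$ and $\log v_l$ are convex in $l$. We have $t_1^2=q/a$, $t_m^2=\theta$, $v_1=1$ and $v_{2m}=t_mv_m$. It follows that
\[
t_l\le\max(t_1,t_m)\le\tfrac12\quad(l\le m),\qquad v_l\le v_m\quad(m\le l\le2m).
\]
For $r\le l$, concavity of the binary entropy function gives
\[
r\log_2r+l\log_2l+2r\le(l+r)\log_2(l+r),
\]
which says that $t_rv_l\le v_{l+r}$. Together these facts give
\begin{equation}\label{eq_weights}
t_r\bar v_l\le\bar v_{l+r}\qquad\text{for all $r<m$ and $l\ge r$.}
\end{equation}
Give the series $\sum_lb_lz^l$ the norm $\sum_l|b_l|/\bar v_l$. By \eqref{eq_weights}, each of the first $m-1$ steps in \eqref{eq_majorant} multiplies this norm by at most $\exp(2)$. Hence $c_r\le Cv_r$ for $r<m$, and $Q_m(1)\le Cv_m$.

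We now choose the factors in \eqref{eq_product}, with $\ell=m$. A set $T$ of $r$ coordinates partitions the vertices into subcubes of size $q^r$, on each of which only the coordinates in $T$ vary. Let $\eta_T$ be block diagonal for this partition, with independent antisymmetric blocks from Lemma~\ref{lem_cutoff}. Let $\eta_r$ be $t_r$ times the average of independent matrices $\eta_T$ over all $|T|=r$. Every $\zeta\in\mathfrak g_r$ is a sum of matrices with disjoint supports, one for each of these block patterns. Thus $\|\eta_r\|_{\op}\le t_r$, and $\eta_r$ has information at most $\beta_r=Cq^r/t_r^2$.

Let $V'$ be the orthogonal factor in the polar decomposition of $I_p+t_mW$, with $W\in\RR^{p\times p}$ from Lemma~\ref{lem_cutoff}. Then $V'\in SO(p)$ and $\|V'-I_p\|_{\op}\le2t_m$. Taking the orthogonal factor commutes with left multiplication by rotations, and $\exp(t\xi)(I_p+t_mW)$ has the law of $\exp(t\xi)+t_mW$. So we may take $\beta=Cq^m/t_m^2$.

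By Proposition~\ref{prop_product}, on every edge,
\[
\FF_V(L^{(ij)})^{1/2}\le C\sum_{r\le m}\frac{q^{r/2}v_r}{t_r}=Cm\sqrt a.
\]
Also $\|V-I_p\|_{\op}\le(m+1)\max(t_1,t_m)$. Multiplying $V$ on the right by an independent matrix with a smooth density supported very near $I_p$ makes its density smooth, and by \eqref{eq_smooth} this does not increase $\FF_V$. The proposition follows on running the construction with $a/(Cm)^2$ in place of $a$ and taking $C_1$ large.
\end{proof}

\subsection{Application: graphs of slow growth}
\begin{proof}[Proof of Theorem~\ref{thm_growth}]
The lower bound is \eqref{eq_vT}, since $D\le N(1)$. For the upper bound it suffices to obtain a factor $1+O(\epsilon)$. By smoothly truncating a Gaussian law, choose a symmetric law on an interval $[-K,K]$, with $K=K(\epsilon)\geq1$, that has variance one and information at most $1+\epsilon$. Put $w_r=KN(r)r^2/\epsilon$, and run the recursion \eqref{eq_majorant} with
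\[
t_r=w_rc_r/\sqrt a.
\]

Let $z_1=\sqrt a/(4w_1)$ and $z_{r+1}=z_r(w_r/w_{r+1})^{1/(r+1)}$. We claim that
\begin{equation}\label{eq_radius}
Q_r(z_r)\le\frac{\sqrt a}{4w_r}\qquad\text{for all }r\ge1.
\end{equation}
This is clear for $r=1$. Suppose it holds for $r$, and put $x=c_rz_r^r\le Q_r(z_r)$. Then $2t_rz_r^r=2w_rx/\sqrt a\le1/2$, so
\[
Q_{r+1}(z_r)\le\Big(1+\frac{4w_rx}{\sqrt a}\Big)Q_r(z_r)-x\le Q_r(z_r).
\]
Since $Q_{r+1}$ has no terms of degree at most $r$, we have $Q_{r+1}(z_{r+1})\le(w_r/w_{r+1})Q_{r+1}(z_r)$. This proves \eqref{eq_radius}.

By \eqref{eq_growth} and summation by parts, $z_r\ge z_*:=c\sqrt a$ for all $r$, with $c$ depending only on $N$ and $\epsilon$. For $a$ so large that $z_*\ge2$, it follows from \eqref{eq_radius} that $t_r\le z_*^{-r}$ and $Q_\ell(1)\le\sqrt a\,z_*^{-\ell}$.

Let the free entries of $\eta_r\in\mathfrak g_r$ be independent, with the chosen law scaled by $s_r$, where
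\[
s_1=\frac1{\sqrt a},\qquad s_r=\frac{r^2c_r}{\epsilon\sqrt a}\quad(r\ge2).
\]
Then $\|\eta_r\|_{\op}\le KN(r)s_r\le t_r$, and we may take $\beta_r=(1+\epsilon)/s_r^2$. Let $V'$ have any smooth positive density. Then $V$ has one too. If $\ell$ is large enough, depending on $V'$, Proposition~\ref{prop_product} gives $\FF_V(L^{(ij)})\le(1+\epsilon)^4a$ on all edges.

In the model $X=UV$, the estimator $P_\II(X)$ has risk $\EE\|[V,P_\II]\|_{\HS}^2$, and
\[
\|[V,P_\II]\|_{\HS}\le\sum_{r<\ell}\|[\eta_r,P_\II]\|_{\HS}+\|[V',P_\II]\|_{\HS}.
\]
The first term has second moment $2|\partial\II|/a$. Every path from $\II$ to its complement uses an edge of $\partial\II$. Hence at most $|\partial\II|N(r)^2$ pairs $i\in\II$, $j\notin\II$ are within distance $r$, and the $r$-th term is at most $(2|\partial\II|)^{1/2}t_r$. We have $\sum_{r\ge2}t_r\le2z_*^{-2}\le\epsilon/\sqrt a$ for $a\ge a_0$. The last term can be made arbitrarily small in $L^2$ by the choice of $V'$. Therefore
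\[
R(\Gamma,(1+\epsilon)^4a,\II)\le(1+\epsilon)^2\,\frac{2|\partial\II|}a.\qedhere
\]
\end{proof}

\section{Lower bounds for eigenspaces on Hamming graphs}\label{sec_lower}
In this section, constants may depend on $k$ and $\delta$. We write $d=|\II|$ and $R(a)=R(H(m,q),a,\II)$.

\subsection{Iterating the information bound}
\begin{proposition}\label{prop_total}
Let $U$ be Haar distributed and $X=(UV_1,UV_2)$, with $U,V_1,V_2$ independent. Suppose that $V_1$ and $V_2$ have smooth densities, that $\FF_{V_1}$ and $\FF_{V_2}$ are at most $a$ on the edges of $H(m,q)$, where $a\ge q\ge3$, and that $\|V_2-I_p\|_{\op}\le1/4$ almost surely. Then
\[
I(U;X)\le\frac{p^2}4\log\frac1\theta+Cp^2.
\]
\end{proposition}

\begin{proof}
For $0\le l\le k$, split the $m$ coordinates into consecutive intervals of length $2^l$. A cube of level $l$ is a set of vertices obtained by letting the coordinates in one such interval vary and fixing the others. Let $j_l$ be the maximum of $4J(S)/|S|^2$ over all cubes $S$ of level $l$.

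A cube $S$ of level zero is a clique with $q$ vertices. Given $(X,U_{S^c})$, the frame $U_S$ has a smooth density on a copy of $SO(q)$, proportional to the likelihood. For $i,j\in S$, its Fisher information along $L^{(ij)}$ has mean $\FF_{V_1}(L^{(ij)})+\FF_{V_2}(L^{(ij)})\le2a$. By \eqref{eq_lsi} and Jensen's inequality,
\[
j_0\le\log\Big(1+\frac{4a}{q-2}\Big)\le\log\frac{13a}q.
\]

A cube of level $l+1$ is an $N\times N$ array with $N=q^{2^l}$, whose rows and columns are cubes of level $l$. Theorem~\ref{thm_info} applies with $\hat U=UV_2$, and gives
\[
j_{l+1}\le2j_l-2^l\log q+C.
\]
Dividing by $2^{l+1}$ and summing over $l<k$, we obtain $j_k\le m(j_0-\frac k2\log q+C)\le\log(1/\theta)+C$. The only cube of level $k$ is the whole vertex set.
\end{proof}

\subsection{From information to risk}
\begin{proof}[End of proof of Theorem~\ref{thm_main}]
\emph{Upper bound.} Let $a_1=C_1q^{1+k/2}$. If $a<a_1$, then $\theta\ge C_1^{-m}$, and the bound $R(a)\le p$ suffices. If $a\ge a_1$, observe $X=UV$ with $V$ from Proposition~\ref{prop_hamming}. The estimator $P_\II(X)$ has loss at most
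\[
4p\|V-I_p\|_{\op}^2\le Cp\Big(\frac qa+\theta\Big).
\]
By \eqref{eq_smooth}, we can make the density of $V$ positive at an arbitrarily small cost in risk. The model then belongs to $\MM(H(m,q),a)$.

\emph{Lower bound.} Since $R(a)$ is non-increasing, it suffices to treat $a\ge a_1$. The Laplacian of $H(m,q)$ has spectral gap $q$, so $|\partial\II|\ge qd(p-d)/p$. Thus \eqref{eq_vT} gives $R(a)\ge cpq/a$. It remains to prove that $R(a)\ge cp\theta$ when $\theta>q/a$. As $m\ge2$, this case forces $a\le q^C$, and hence
\begin{equation}\label{eq_logtheta}
0\le\log(1/\theta)\le Cp.
\end{equation}

Take any model in $\MM(H(m,q),a)$ and any estimator. Let $V_1$ be given by Lemma~\ref{lem_reduction}, and let $V_2$ be given by Proposition~\ref{prop_hamming}. It is enough to show that
\[
r:=\EE\|V_1P_\II V_1^T-P_\II\|_{\HS}^2\ge cp\theta.
\]
Let $X=(UV_1,UV_2)$ as in Proposition~\ref{prop_total}, and let $F=\spn U_\II$. Then
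\[
I(U;X)=I(F;X)+I(U;X\mid F).
\]

The Grassmannian $\Gr(d,p)$ has dimension $D_1=d(p-d)\ge\delta p^2/2$. Its geodesic distance is at most a constant times the Hilbert-Schmidt distance between projections. Apply \eqref{eq_maxent} to the law of $F$ given $X$, with $y$ the range of $P_\II(UV_1)$. By Jensen's inequality and \eqref{eq_vol},
\[
I(F;X)\ge\frac{D_1}2\log\frac pr-Cp^2.
\]

Given $F$, the matrix $U$ is uniform on two copies of $SO(d)\times SO(p-d)$. This group has dimension $D_2=p(p-1)/2-D_1\ge p(p-2)/4$. By \eqref{eq_vol}, the logarithm of its volume is at least $-(D_2/2)\log p-Cp^2$. Given $(X,F)$, the bound on $V_2$ confines $U$ to a set whose diameter in operator norm is at most $\min\{1/2,C\sqrt\theta\}$. This set lies in one of the two copies and has geodesic diameter at most $C\sqrt{p\theta}$. So \eqref{eq_maxent} gives $h(U\mid X,F)\le(D_2/2)\log(C\theta/p)$, and
\[
I(U;X\mid F)\ge\frac{D_2}2\log\frac1\theta-Cp^2.
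\]

We compare the sum of these two bounds with Proposition~\ref{prop_total}. Since $p^2/4-D_2/2=D_1/2+p/4$, we obtain from \eqref{eq_logtheta} that
\[
\frac{D_1}2\log\frac{p\theta}r\le\frac p4\log\frac1\theta+Cp^2\le Cp^2.
\]
As $D_1\ge\delta p^2/2$, it follows that $r\ge cp\theta$.
\end{proof}

\appendix
\section{Additional proofs}\label{sec_appendix}
\begin{proof}[Proof of Corollary~\ref{cor_trivial}]
Let $d=|\II|$ and $\eta\in(0,1)$. Suppose that some model in $\MM(H(m,q),a)$ admits an estimator with risk at most $d(p-d)/p-\eta p$. We show that $L=\lfloor q^{1+k/2}/a\rfloor$ is then bounded in terms of $k$ and $\eta$. We may assume that $L\geq1$.

Take the equivariant estimator $M$ from Section~\ref{sec_models}, and put $b_i=B_{ii}\in[0,1]$. The $b_i$ have mean $d/p$, and the risk is at least $\sum_i(b_i-\mathbf 1(i\in\II))^2$. Expanding around $d/p$ and using the Cauchy-Schwarz inequality, we find that
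\begin{equation}\label{eq_spread}
\sum_i(b_i-d/p)^2\ge\eta^2p.
\end{equation}

Define a new model as follows. Draw independent uniform diagonal sign matrices $G_1,\dots,G_L$ of determinant one, and observe the pairs $(G_l,X_l)$, where the $X_l\sim\PP_{UG_l}$ are conditionally independent. Since $G_lL^{(ij)}G_l=\pm L^{(ij)}$, this model lies in $\MM(H(m,q),q^{1+k/2})$. The average of the $M(X_l)$ is an unbiased estimator of $U\diag(b)U^T$ with risk at most $p/L$.

In the new model, under the Haar prior, let $M_i$ be the posterior mean of $u_iu_i^T$. The matrix $w_{ij}=\EE\tr(M_iM_j)$ is symmetric and doubly stochastic. For every $f\in\RR^p$, the minimal Bayes risk for $U\diag(f)U^T$ equals
\[
\mathcal E(f)=\sum_if_i^2-\sum_{i,j}w_{ij}f_if_j=\frac12\sum_{i,j}w_{ij}(f_i-f_j)^2.
\]
Let $\II_t=\{i:b_i>t\}$. By the Cauchy-Schwarz inequality,
\[
\int_0^1\mathcal E(\mathbf 1_{\II_t})\,dt=\frac12\sum_{i,j}w_{ij}|b_i-b_j|\le\sqrt{\frac{p\,\mathcal E(b)}2}\le\frac p{\sqrt{2L}}.
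\]
On the other hand, with $\pi_t=|\II_t|/p$, inequality \eqref{eq_spread} gives
\[
\int_0^1\pi_t(1-\pi_t)\,dt=\frac1{2p^2}\sum_{i,j}|b_i-b_j|\ge\eta^2.
\]
So $\eta^2/2\le\pi_t\le1-\eta^2/2$ on a set of measure at least $\eta^2$. On this set, Theorem~\ref{thm_main} gives $\mathcal E(\mathbf 1_{\II_t})\ge c(k,\eta)p$. Hence $L\le C(k,\eta)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem_nonedges}]
Let $f(V)$ be the sum of $V_{ij}$ over all non-edges $i<j$. Its derivative $f_{ij}$ along $t\mapsto\exp(tL^{(ij)})V$ is, at $V=I_p$, one for non-edges and zero for edges. Let $\chi\neq0$ be a smooth function supported near $I_p$, and let $V$ have density proportional to $1+\epsilon\chi\sin(Kf/\epsilon)$. As $\epsilon\to0$, the Riemann-Lebesgue lemma gives
\[
\FF_V(L^{(ij)})\to\frac{K^2}2\int\chi^2f_{ij}^2.
\]
Choose first the support of $\chi$, then $K$, and then $\epsilon$. In this way $\FF_V$ can be made at most $a/2$ on the edges and at least $B$ elsewhere. Add $UV$ to the observations.
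\end{proof}

\end{document}
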